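# Nonparametric Discrimination: Rates of Uniform Consistency in Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the pair of densities in a discrimination problem belongs to a known convex class of finite information capacity, for example one with an integrable envelope. We show that the local form of Fano's lower bound determines the minimax excess error over the likelihood ratio procedure, up to logarithmic factors in the error and the sample sizes and a remainder of any prescribed polynomial order. The critical value and the two sample sizes are arbitrary, and no smoothness, symmetry or margin condition is used. This gives a necessary and sufficient condition for uniform consistency, and the exact exponent of the best rate. If both densities range over the same convex class and the critical value is 1, the exponent is obtained without the capacity assumption. The method applies to any decision problem with a convex model of finite capacity and a bounded affine loss.

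## 1. Introduction

In the two-population discrimination problem one observes a random variable $Z$, which has either the density $f$ or the density $g$, and must say which. When the densities are known, one fixes $c>0$ and decides for $f$ if $f(Z)>cg(Z)$. This is the likelihood ratio procedure $L(c)$. When they are unknown, one has instead independent samples
$$X_1,\dots,X_m\ \text{ from } f,\qquad Y_1,\dots,Y_n\ \text{ from } g.$$

Fix and Hodges [1] constructed procedures which agree with $L(c)$ in the limit, with no parametric assumption. They also defined uniform consistency, where one choice of $m$ and $n$ must serve for all the pairs $(f,g)$ considered, but they obtained it only in the parametric case. Over all pairs it is unattainable [2]. We must therefore be given a class $\mathcal P$ of pairs, and two questions arise:

(i) Does $\mathcal P$ admit a uniformly consistent procedure?

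(ii) If so, how large must the samples be for a stated accuracy?

Question (ii) has usually been answered one kind of class at a time. Marron [3] treated smooth densities, Mammen and Tsybakov [4] smooth boundaries, and Audibert and Tsybakov [5] smoothness combined with a margin condition. Yang [6] gave a sufficient condition under which discrimination has the same rate as estimation of the conditional probability, and noted that the two rates differ for monotone functions. For a fixed marginal distribution, total boundedness characterizes uniformly consistent estimation of that probability [7].

General answers exist for two neighboring problems. For density estimation under losses comparable to the Hellinger distance, metric entropy determines the rate under broad conditions [8, 9, 10]. For estimation of a single linear functional over a convex class, the hardest two-point subproblem does so [11, 12]. Discrimination fits neither theory. It involves infinitely many functionals, and its loss may be zero when the densities are estimated very badly.

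The closest general result is that of Chen, Foster, Han, Qian, Rakhlin and Xu [13]. For a convex class of finite information radius, they bound the required sample size from below essentially by the larger of two quantities, and from above by their product. One quantity comes from the decision–estimation coefficient, and the other is the logarithm of a global fractional covering number. Their bounds allow interactive experiments, which we do not consider, but the upper bound can be the square of the lower.

Here we obtain bounds which agree up to logarithms. Consider the pairs whose samples lie within Kullback–Leibler divergence $r$ of those of a given pair. If some procedure comes within $\varepsilon$ of $L(c)$ for all of them, Fano's argument shows that some fixed rule, using no data, does about as well for a fraction $e^{-O(r)}$ of them. Let $\omega(n)$ be the least $\varepsilon$ for which a fraction $e^{-r}$ can always be served in this way when $m=n$. Let $R(n)$ be the minimax excess error. We prove that for every convex class of finite capacity, every $\gamma>0$ and all large $n$,
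$$\tfrac1{60}\,\omega(11n)\ \le\ R(n)\ \le\ C\log n\cdot\omega\!\left(\Big\lfloor \frac{n}{C\log^2 n}\Big\rfloor\right)+n^{-\gamma},\tag{1}$$
where $C$ depends only on $\gamma$ and the capacity. The first inequality is standard in substance. The second says that, logarithms aside, there is no other obstacle to discrimination in such a class.

Section 2 gives the definitions and the lower bound. Section 3 contains the main argument, for a general convex decision problem. Section 4 applies it to discrimination with arbitrary $m$ and $n$. In Section 5 we dispense with the capacity assumption for the exponent when both densities come from one class and $c=1$. Section 6 shows that convexity, a dependence on the capacity, and at least one logarithm are all needed in general. We do not claim that our powers of the logarithm are best, or that our procedures are easy to compute.

## 2. The notion of a local modulus

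All densities are taken with respect to a $\sigma$-finite measure $\mu$, and $\|\cdot\|$ is the norm of $L^1(\mu)$. For $\theta=(f,g)$ put $h_\theta=(f-cg)/(1+c)$.

A *rule* is a measurable function $\varphi$ with values in $[0,1]$, giving the probability of deciding for $f$. Its two error probabilities, averaged with weights proportional to $1$ and $c$, give
$$W(\theta,\varphi)=\frac1{1+c}-\int h_\theta\,\varphi\,d\mu\ \in[0,1].$$
This is affine in each argument. It is least for the rule $\varphi_\theta=1\{h_\theta>0\}$, which is $L(c)$. The *excess* of $\varphi$ is
$$\Delta(\theta,\varphi)=W(\theta,\varphi)-W(\theta,\varphi_\theta)=\int|h_\theta|\,|\varphi-\varphi_\theta|\,d\mu.\tag{2}$$
We say that $\varphi$ *$\varepsilon$-serves* $\theta$ if $\Delta(\theta,\varphi)\le\varepsilon$.

A *procedure* is a random rule $\Phi(z)=\psi(X_1,\dots,X_m,Y_1,\dots,Y_n;z)$, with $\psi$ measurable. Extra randomization can be averaged out without changing the mean excess. Put
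$$R(m,n)=\inf_\psi\ \sup_{\theta\in\mathcal P}E_\theta\,\Delta(\theta,\Phi),\qquad R(n)=R(n,n).$$

**Definition 1.** The class $\mathcal P$ admits *uniformly consistent* discrimination if $R(n)\to0$.

By (2), the excess counts disagreements with $L(c)$ according to their cost. Fix and Hodges count them all alike. The two notions of uniform consistency coincide if the probability of $|f-cg|\le t(f+cg)$, under either density, tends to $0$ with $t$ uniformly in $\mathcal P$.

Write $K(p,q)=\int p\log(p/q)$. The divergence between the laws of the samples under $\theta$ and under $\theta_0=(f_0,g_0)$ is
$$J_{m,n}(\theta,\theta_0)=mK(f,f_0)+nK(g,g_0).$$
A *ball of radius $r$* is a set $\{\theta\in\mathcal P:J_{m,n}(\theta,\theta_0)\le r\}$ with $\theta_0\in\mathcal P$ and $0\le r<\infty$. A *prior* will always have finite support, and $\bar\theta$ denotes its mean.

**Definition 2.** The *modulus* $\omega(m,n)$ is the infimum of the numbers $\varepsilon$ with the following property. For every $r$ and every prior on a ball of radius $r$, some one rule $\varepsilon$-serves a set of prior probability at least $e^{-r}$. We write $\omega(n)=\omega(n,n)$.

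This is a local version of the fractional covering number of [13]. The sample sizes enter only as the coefficients in $J_{m,n}$. Both $R$ and $\omega$ are nonincreasing in $m$ and $n$.

For any integrable $h'$, the rule $1\{h'>0\}$ has excess at most $\|h_\theta-h'\|$. We thus have a convenient *covering criterion*: $\omega(m,n)\le\varepsilon$ if, for every ball of radius $r$, the functions $h_\theta$ can be approximated within $\varepsilon$ by at most $e^r$ functions.

**Definition 3.** The *capacity* of $\mathcal P$ is $\Lambda(m,n)=\sup E\,J_{m,n}(\theta,\bar\theta)$, the supremum being over all priors on $\mathcal P$.

Replacing $\bar\theta$ by any other pair cannot decrease this expectation. Hence if all the densities lie below an integrable function $u$, then $\Lambda(m,n)\le(m+n)\log\int u$. Only the logarithm of the capacity will enter our rates.

We shall use the following form of the familiar median device three times.

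**Lemma 1.** *Let $\Phi$ be a jointly measurable random rule, and let $\varphi^*(z)$ be the lower median of $\Phi(z)$. If $\Phi$ $\varepsilon$-serves $\theta$ with probability at least $3/4$, then $\varphi^*$ $3\varepsilon$-serves $\theta$.*

*Proof.* Let $G$ be the event that $\Phi$ $\varepsilon$-serves $\theta$, and let $p\ge3/4$ be its probability. Since $\varphi_\theta(z)$ is $0$ or $1$, the inequality $|\Phi(z)-\varphi_\theta(z)|\ge|\varphi^*(z)-\varphi_\theta(z)|$ has probability at least $1/2$. Hence
$$E\big[|\Phi(z)-\varphi_\theta(z)|\,1_G\big]\ge(p-\tfrac12)\,|\varphi^*(z)-\varphi_\theta(z)|.$$
Integration against $|h_\theta|$ gives $p\varepsilon\ge(p-\frac12)\Delta(\theta,\varphi^*)$, and $p/(p-\frac12)\le3$. ∎

**Theorem 2.** *For every class $\mathcal P$, convex or not, $\ \omega(11m,11n)\le60\,R(m,n)$.*

*Proof.* Let $\rho>R(m,n)$, and take a procedure $\Phi$ whose mean excess never exceeds $\rho$. Consider a ball $J_{11m,11n}(\theta,\theta_0)\le r$, and put $s=r/11$. For $\theta$ in the ball, the event that $\Phi$ $20\rho$-serves $\theta$ has probability at least $0.95$ under $\theta$. Let $q_\theta$ be its probability under $\theta_0$. The divergence between the two laws of the samples is at most $s$.

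If $s\le0.08$, Pinsker's inequality gives $q_\theta\ge3/4$. By Lemma 1, the median of $\Phi$ under $\theta_0$ then $60\rho$-serves the whole ball.

If $s>0.08$, the data processing inequality gives $0.95\log(1/q_\theta)\le s+\log2$. Thus $q_\theta\ge e^{-11s}=e^{-r}$. Averaging over any prior on the ball, we find a value of $\Phi$ which $20\rho$-serves prior mass at least $e^{-r}$. ∎

## 3. The general convex case

The argument in the other direction depends very little on the special features of discrimination. Let $\Theta$ be a convex set, and let $V_1,V_2,\dots$ be independent observations with a density $p_\theta$ which is affine in $\theta$. Write $V^t=(V_1,\dots,V_t)$. Let $d$ range over any set of decisions. Let the loss $W(\theta,d)\in[0,1]$ be affine in $\theta$, and put
$$\Delta(\theta,d)=W(\theta,d)-\inf_{d'}W(\theta,d').$$

Under a prior $\pi$, the mutual information between $\theta$ and one observation is
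$$I(\pi)=E\,K(p_\theta,p_{\bar\theta}).$$
We assume that $\kappa=\sup_\pi I(\pi)$ is finite. A *code* for $\pi$ is a random decision $A$, with finitely many values, jointly distributed with $\theta\sim\pi$. Its *rate* is the mutual information $I(\theta;A)$. Procedures in this section may be randomized and also take finitely many values.

**Lemma 3.** *Let $a>0$ and $b,\varepsilon\ge0$. Suppose that every prior $\pi$ on $\Theta$ has a code with*
$$E\,\Delta(\theta,A)\le\varepsilon,\qquad I(\theta;A)\le aI(\pi)+b.\tag{3}$$
*Let $N\ge2a$ and $S$ be positive integers, and let $\eta>0$. Then for every prior there are a code $A$ and a procedure $\hat A$, based on $NS$ observations, such that*
$$E\,\Delta(\theta,A)\le(S+1)(\varepsilon+\eta)$$
*and the total variation distance between the laws of $(\theta,A)$ and $(\theta,\hat A)$ is at most $\sqrt{Q/2}$, where*
$$Q=a\kappa(a/N)^S+2(b+\eta).$$

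*Proof.* Think of a code as advice from someone who knows $\theta$. The observations can reveal no more about the advice than its rate, so at some moment the next observation reveals very little about it. At that moment we average $\theta$ over everything which the advice and the data leave open. By convexity this produces another prior on $\Theta$, one for which $I$ is small, and (3) supplies cheaper advice that is almost as good. After $S$ repetitions the advice can be imitated from the data.

Let $\Theta_0$ be the support of the given prior. Since losses are bounded, there is a finite set $\mathcal D$ of decisions such that every decision has losses within $\eta/2$ of those of some member of $\mathcal D$, at all points of $\Theta_0$. The same then holds on the convex hull of $\Theta_0$. Rounding a code into $\mathcal D$ does not increase its rate.

For $s=0,\dots,S$ we construct an integer $t_s\le sN$ and a random decision $A_s\in\mathcal D$. The conditional law of $A_s$, given $\theta$ and all the observations, will depend only on $(\theta,V^{t_s})$. With $Q_s=I(\theta;A_s\mid V^{t_s})$, we shall have
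$$E\,\Delta(\theta,A_s)\le(s+1)(\varepsilon+\eta),\qquad Q_0\le a\kappa+b,\qquad Q_{s+1}\le\frac aN\,Q_s+b+\eta.\tag{4}$$
To start, take $t_0=0$ and round the code given by (3).

Suppose $A=A_s$ has been constructed. For $t\ge t_s$ we have $I(A;V_{t+1}\mid\theta,V^t)=0$. Expanding $I(A;\theta,V_{t+1}\mid V^t)$ in two ways therefore gives
$$I(A;V_{t+1}\mid V^t)=I(\theta;A\mid V^t)-I(\theta;A\mid V^{t+1}).$$
The right side telescopes. So there is a nonrandom $t$, with $t_s\le t<t_s+N$, for which
$$I(A;V_{t+1}\mid V^t)\le Q_s/N.\tag{5}$$
Set $t_{s+1}=t$, and define
$$\theta'=E[\theta\mid A,V^t]\in\Theta.$$
Given $V^t=v$, the variable $\theta'$ is a function of $A$. Its conditional law $\pi_v$ is therefore a prior. Because $p_\theta$ is affine, the density of $V_{t+1}$ given $(A,V^t)$ is $p_{\theta'}$. Its density given only $V^t=v$ is the one belonging to the mean of $\pi_v$. Thus
$$I(\pi_v)=I(A;V_{t+1}\mid V^t=v).\tag{6}$$

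Apply (3) to $\pi_v$, and round the code into $\mathcal D$. As $\theta'$ is a function of $A$, the result can be written as a stochastic matrix which produces from $A$ a new decision $A'\in\mathcal D$. The information between $A$ and $A'$ equals the rate of this code. Since $\inf_dW(\theta',d)\le W(\theta',A)$, we obtain
$$I(A;A'\mid V^t=v)<aI(\pi_v)+b+\eta,\tag{7}$$
$$E[W(\theta',A')\mid V^t=v]<E[W(\theta',A)\mid V^t=v]+\varepsilon+\eta.\tag{8}$$
The left sides are continuous in the matrix, so some stochastic matrix with rational entries satisfies both inequalities. For a fixed matrix all the terms are measurable in $v$. Choosing the first suitable rational matrix in a fixed enumeration gives a measurable choice. Use it to draw $A_{s+1}=A'$.

Given $(A,V^t)$, the variables $\theta$ and $A'$ are independent. By data processing and (5)–(7),
$$Q_{s+1}\le I(A;A'\mid V^t)\le\frac aN\,Q_s+b+\eta.$$
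The same independence, together with the affinity of $W$, gives
$$E\,W(\theta,A')=E\,W(\theta',A'),\qquad E\,W(\theta,A)=E\,W(\theta',A).$$
By (8), the mean excess has increased by at most $\varepsilon+\eta$. This proves (4). Since $a/N\le1/2$, it follows that $Q_S\le Q$.

Finally take $A=A_S$. Let $\hat A$ be drawn from the conditional law of $A_S$ given $V^{t_S}$, using these observations alone. The divergence of the law of $(\theta,V^{t_S},A)$ from that of $(\theta,V^{t_S},\hat A)$ is exactly $Q_S$. Pinsker's inequality completes the proof. ∎

Let $B(n)$ be the supremum, over priors, of the least mean excess attainable with $n$ observations. Shannon's distortion–rate function [14] gives a well-known lower bound for it:
$$\sigma(n)=\sup_\pi\ \inf\{E\,\Delta(\theta,A):\ I(\theta;A)\le nI(\pi)\}.$$
See [15] for the use of such bounds for excess risk. Lemma 3 supplies a converse.

**Theorem 4.** *For a convex model with $\kappa<\infty$ and an affine loss with values in $[0,1]$, and for all positive integers $n$ and $S$,*
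$$\sigma(n)\le B(n),\qquad B(2nS)\le(S+1)\,\sigma(n)+\sqrt{n\kappa\,2^{-S-1}}.$$

*Proof.* A procedure based on $n$ observations is a code of rate at most $I(\theta;V^n)\le nI(\pi)$. This gives the first inequality. For the second, apply Lemma 3 with $a=n$, $b=0$, $N=2n$ and any $\varepsilon>\sigma(n)$. Use $0\le\Delta\le1$, and let $\eta\downarrow0$ and $\varepsilon\downarrow\sigma(n)$. ∎

**Remarks.** (1) Any loss $\int\ell(d,v)\,p_\theta(v)$ with $0\le\ell\le1$ is affine. Theorem 4 thus covers discrimination from labelled observations among any finite number of populations, with any bounded costs, and within any prescribed family of rules.

(2) Suppose a second affine family $p'_\theta$, with $\kappa'<\infty$, satisfies $K(p_\theta,p_{\theta_0})\le kK(p'_\theta,p'_{\theta_0})$ throughout $\Theta$, for some positive integer $k$. For $k=1$ this is the "less noisy" order of Körner and Marton [16]. Then $\sigma'(kn)\le\sigma(n)$, and so
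$$B'(2knS)\le(S+1)B(n)+\sqrt{kn\kappa'2^{-S-1}}.$$
A comparison of divergences for one observation therefore carries over to all these decision problems at once. Neither experiment need be obtainable from the other by randomization.

(3) Charging a learner only for information about a compressed, nearly optimal decision is an idea of Russo and Van Roy [17]. The choice of time in (5) resembles the conditioning argument of [18]. What we add is the repeated recompression of the advice through the averaged priors $\pi_v$.

## 4. Nonparametric discrimination and its rate

We return to the notation of Section 2. The first task is to turn the modulus into codes.

**Lemma 5.** *Let $\mathcal P$ be convex, and let $\varepsilon>\omega(m,n)$. Then every prior has a code $A$, whose values are rules, such that $\Delta(\theta,A)\le3\varepsilon$ with probability one and*
$$I(\theta;A)\le40\,E\,J_{m,n}(\theta,\bar\theta)+\tfrac1{2000}.$$

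*Proof.* Write $J=J_{m,n}(\theta,\bar\theta)$, which is finite on the support of the prior, and put $r_j=2^{j-2}$. Divide the support into shells. Shell $0$ is given by $J\le r_0$, and shell $j\ge1$ by $r_{j-1}<J\le r_j$. Since $\bar\theta\in\mathcal P$, shell $j$ lies in a ball of radius $r_j$.

Consider the finite game in which one player names a point of shell $j$, and the other names a subset of the shell that is $\varepsilon$-served by a single rule. By Definition 2 and von Neumann's minimax theorem, there is a finitely supported distribution $\nu_j$ on rules which $\varepsilon$-serves each point of the shell with probability at least $e^{-r_j}$. For an empty shell take any point mass. Since $e^{-1/4}>3/4$, Lemma 1 lets us replace $\nu_0$ by a point mass at a rule which $3\varepsilon$-serves all of shell $0$.

If $\theta$ is in shell $0$, let $A$ be that rule. If it is in shell $j\ge1$, draw $A$ from $\nu_j$ conditioned on $\varepsilon$-serving $\theta$. With $\beta=2^{-12}$, put
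$$\nu=(1-\beta)\nu_0+\beta\sum_{j\ge1}2^{-j}\nu_j.$$
The rate is at most the mean divergence from $\nu$ of the conditional law of $A$ given $\theta$. In shell $0$ this divergence is at most $-\log(1-\beta)<1/2000$. In shell $j\ge1$ we have $r_j<2J$ and $1\le j\le2^{j-1}<4J$. There the divergence is at most
$$r_j+(j+12)\log2\le(2+52\log2)\,J\le40J.\qquad∎$$

**Theorem 6.** *Let $\mathcal P$ be convex with finite capacity, and let $c>0$. Let $m,n,S,T$ and $q\ge2$ be positive integers with $q^S\ge20000\,\Lambda(m,n)$. Then, for an absolute constant $C_0$,*
$$R(C_0qST\,m,\ C_0qST\,n)\le200\,(S+1)\,\omega(m,n)+e^{-T}.$$

*Proof.* Fix $\varepsilon>\omega(m,n)$ and a finite set $\Theta_0\subset\mathcal P$. Put $\rho=\frac{200}3(S+1)\varepsilon$.

Let $V$ be an observation drawn from $f$ with probability $m/(m+n)$ and otherwise from $g$, and labelled with its source. Its density $p_\theta$ is affine in $\theta$, and
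$$(m+n)\,K(p_\theta,p_{\theta_0})=J_{m,n}(\theta,\theta_0).$$
By Lemma 5, hypothesis (3) holds with $3\varepsilon$ in place of $\varepsilon$, with $a=40(m+n)$ and with $b=1/2000$. Moreover $a\kappa=40\Lambda(m,n)$.

Apply Lemma 3 to any prior on $\Theta_0$, with $N=qa$ and $\eta=\min(\varepsilon/3,10^{-4})$. The code has mean excess at most $\rho/20$. Also $Q\le0.0032$, so the total variation distance is at most $0.04$. By Markov's inequality, the procedure $\hat A$ fails to $\rho$-serve $\theta$ with probability at most $0.09$, averaged over the prior.

The $NS$ labelled observations can be produced from the two samples by tossing a coin for each label. On average they use $40qSm$ of the $X$'s and $40qSn$ of the $Y$'s. Provide a hundred times these numbers, and use a fixed rule if either supply runs out. This adds at most $0.02$ to the probability of failure.

So, with sample sizes $4000qSm$ and $4000qSn$, each prior on $\Theta_0$ has a procedure with average failure probability at most $0.11$. The vectors of failure probabilities of randomized procedures form a convex subset of $\mathbb R^{\Theta_0}$. By the separating hyperplane theorem, a single procedure has failure probability below $1/8$ at every point of $\Theta_0$.

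Run this procedure on $32T$ independent batches, and take the pointwise median of the resulting rules. By Hoeffding's inequality, more than a quarter of the batches fail with probability at most $e^{-T}$. Otherwise Lemma 1, applied to a batch chosen at random, shows that the median $3\rho$-serves $\theta$. With $C_0=128000$, we thus have a procedure of the stated sizes whose mean excess on $\Theta_0$ is at most $3\rho+e^{-T}$.

It remains to pass from $\Theta_0$ to $\mathcal P$. The functions $0\le\psi\le1$ form a weak\* compact subset of $L^\infty$ of the appropriate power of $\mu$. For each $\theta$ the mean excess is a weak\* continuous function of $\psi$. The closed sets
$$\{\psi:E_\theta\Delta(\theta,\Phi)\le3\rho+e^{-T}\},\qquad\theta\in\mathcal P,$$
have the finite intersection property, and hence a common point. Now let $\varepsilon\downarrow\omega(m,n)$. ∎

Call $\sup\{\gamma\ge0:a_n=O(n^{-\gamma})\}$ the *exponent* of a bounded nonnegative sequence $a_n$.

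**Corollary 7.** *Let $\mathcal P$ be convex with finite capacity.*

*(a) $\mathcal P$ admits uniformly consistent discrimination if and only if $\omega(n)\to0$.*

*(b) The inequalities (1) hold. In particular $R(n)$ and $\omega(n)$ have the same exponent.*

*(c) If $c=1$ and $\mathcal P$ contains a pair with $f=g$, then for each $\gamma>0$ there is a constant $C$ such that, for large $n$,*
$$\tfrac1{660}\,\omega(n)\le R(n)\le C\,\omega(n)\log^3n+n^{-\gamma}.$$

*Proof.* In (a), necessity follows from Theorem 2. For sufficiency, use Theorem 6 with $S=1$, choosing first $m=n$ and $T$ large, and then $q$.

For (b), note that $\Lambda(n,n)=n\Lambda(1,1)$. Take $q=2$, $T=\lceil\gamma\log n\rceil$ and $S=\lceil\log_2(2+20000\,n\Lambda(1,1))\rceil$. Apply Theorem 6 with both sample sizes equal to $\lfloor n/(2C_0ST)\rfloor$, and use Theorem 2 for the lower bound.

For (c), let $\theta_*$ be a pair with equal densities. For integers $k\le n$, put $t=k/n$ and $\theta^t=(1-t)\theta_*+t\theta$. Then $\Delta(\theta^t,\varphi)=t\Delta(\theta,\varphi)$. By joint convexity of $K$, we also have $J_{n,n}(\theta^t,\theta_0^t)\le J_{k,k}(\theta,\theta_0)$. Hence $\omega(k)\le(n/k)\,\omega(n)$. Apply this to both sides of (1). ∎

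## 5. Populations from a common class

Most often the same assumption is made about each of the two densities. When $c=1$, a polynomial bound on the modulus then forces the capacity to be finite.

**Theorem 8.** *Let $\mathcal F$ be any convex class of densities, let $\mathcal P=\mathcal F\times\mathcal F$, and let $c=1$. Then $R(n)$ and $\omega(n)$ have the same exponent.*

*Proof.* If $\omega$ has exponent $0$, so has $R$, by Theorem 2. Suppose that the exponent of $\omega$ is positive. By Corollary 7 it is enough to prove that the capacity is finite. We do so by showing that $\mathcal F$ cannot contain many nearly disjoint densities. Put
$$\Gamma(k)=\sup\Big\{\frac1k\int\max_{j\le k}f_j\,d\mu:\ f_1,\dots,f_k\in\mathcal F\Big\}.$$

Fix $f_1,\dots,f_k$, let $f_0$ be their average, and put $n=\lfloor\sqrt k\rfloor$. For independent fair signs $s_1,\dots,s_k$, define
$$f_s=\frac1k\sum_{j=1}^k\Big(\frac{1+s_j}2f_j+\frac{1-s_j}2f_0\Big),\qquad\theta_s=(f_s,f_{-s}).$$
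Since $f_s\le2f_0$, all these pairs lie in the ball of radius $2n\log2$ about $(f_0,f_0)$. Writing $h_s$ for $h_{\theta_s}$, we have for any fixed rule $\varphi$
$$h_s=\frac1{2k}\sum_js_j(f_j-f_0),\qquad\Delta(\theta_s,\varphi)=\tfrac12\|h_s\|-\int h_s\,(\varphi-\tfrac12)\,d\mu.$$
The last integral has mean zero, and $E|\sum_j s_jx_j|\ge\max_j|x_j|$ for real $x_j$. So the mean excess is at least
$$\frac1{4k}\Big(\int\max_jf_j\,d\mu-1\Big).$$

Changing one sign changes the excess by at most $2/k$. By the bounded differences inequality [19], the excess falls short of its mean by $2k^{-1/4}$ or more with probability at most $e^{-2\sqrt k}$. This is less than $e^{-2n\log2}$, and it holds for every rule. Definition 2 therefore gives
$$\Gamma(k)\le4\,\omega(\lfloor\sqrt k\rfloor)+9k^{-1/4}.$$
In particular $\sum_{j\ge0}\Gamma(2^j)<\infty$.

Now let $f$ have any prior on $\mathcal F$, with mean $\bar f$, and let $f_1,\dots,f_k$ be independent copies of $f$. At each point of the sample space, the event $f>k\bar f$ has probability at most $1/k$. Considering the cases in which exactly one copy exceeds $k\bar f$, we get
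$$E\max_jf_j\ge k\,(1-1/k)^{k-1}\,E\big[f\,1\{f>k\bar f\}\big].$$
Thus $E\int f\,1\{f>k\bar f\}\le e\,\Gamma(k)$. Since $\log(f/\bar f)\le\log2\cdot\sum_{j\ge0}1\{f>2^j\bar f\}$, it follows that
$$E\,K(f,\bar f)\le2\sum_{j\ge0}\Gamma(2^j).$$
The same bound holds for $g$, so the capacity is finite. ∎

## 6. Limitations of the modulus

In all three examples $c=1$ and $m=n$.

**Example 1. A logarithm is needed.** Let the sample space be $\{1,2,\dots\}\times\{+,-\}$, and let $w_i=1/(i(i+1))$. Put
$$g(i,\pm)=w_i/2,\qquad f_u(i,\pm)=w_i(1\pm u_i)/2,\qquad|u_i|\le\tfrac12.$$
This class is convex and has an integrable envelope. We claim that $\omega(n)\le5/\sqrt n$, while $R(n)$ is at least a constant multiple of $(\log n)/\sqrt n$.

In a ball of radius $r$ about $(f_v,g)$, put $x_i=\sqrt{w_i}\,(u_i-v_i)$. By Pinsker's inequality, applied for each $i$, the Euclidean norm of $x$ is at most $\rho=\sqrt{2r/n}$. The distance between the functions $h$ belonging to $x$ and $x'$ is $\frac12\sum_i\sqrt{w_i}\,|x_i-x_i'|$.

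Let $k=0$ if $r<6$, and otherwise let $k$ be the largest integer with $3\cdot2^k\le r$. In either case $2^k>r/6$. Replace the coordinates $i\ge2^k$ by zero. For $j<k$, approximate the block $2^j\le i<2^{j+1}$ within Euclidean distance $\rho2^{j-k}$, which takes at most $(3\cdot2^{k-j})^{2^j}$ points. The total number of approximants is $1$ if $k=0$, and at most $\exp(3\cdot2^k)\le e^r$ otherwise. By the Cauchy–Schwarz inequality the error is at most
$$\tfrac12\rho\Big(2^{-k/2}+\sum_{j<k}2^{-(j+1)/2}\,2^{j-k}\Big)\le1.4\,\rho\,2^{-k/2}\le5/\sqrt n.$$
The covering criterion gives the first claim.

For the second we use Assouad's argument. For $i\le\sqrt n$ let $u_i=\pm a_i$, with independent fair signs and $a_i=1/(4\sqrt{nw_i})$. Let the other $u_i$ be zero. Changing the $i$th sign changes the law of the sample by at most $3nw_ia_i^2=3/16$ in divergence, hence by less than $1/2$ in total variation. So at each of the points $(i,\pm)$, where $|h|=w_ia_i/4$, any procedure disagrees with $L(1)$ with probability at least $1/4$. Therefore
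$$R(n)\ge\sum_{i\le\sqrt n}\frac{w_ia_i}8\ge\frac1{32\sqrt n}\sum_{i\le\sqrt n}\frac1{i+1}.$$

**Example 2. The logarithm of the capacity is needed.** For each $D$ we give a convex class with $\Lambda(1,1)=O(D)$ and $\omega(n)=O(n^{-1/6})$, with constants independent of $D$, such that $R(n)\ge1/32$ whenever $4^n\le D$.

The sample space has three disjoint parts: the set $\{0,1\}^D\times\{\pm1\}$, with uniform distribution $\lambda$; the set $\{0,1,?\}^D$; and a single point $*$. For $i\in\{0,1\}^D$, the functions $\chi_i(x,s)=s(-1)^{i\cdot x}$ are orthonormal under $\lambda$ and have mean zero. Let $\tau_i$ be the law of $i$ after each coordinate is erased independently with probability $1/2$. As $w$ ranges over probability vectors, the two populations are
$$F_w=\tfrac12\Big(1+\sum_iw_i\chi_i\Big)\lambda+\tfrac12\sum_iw_i\tau_i,\qquad G=\tfrac12\lambda+\tfrac12\delta_*.$$
The space has $e^{O(D)}$ points, which bounds the capacity.

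We show that $\omega(n)\le k^{-1/2}$ for positive integers $k$ with $7k^3\le n$. Consider a ball of radius $r=n\rho$ with center $w^0$. If $\rho\le1/k$, Pinsker's inequality shows that one rule suffices. Suppose $\rho>1/k$. Let $U$ be a uniformly random set of coordinates, and let $w_U$ be the corresponding marginal of $w$. Throughout the ball, $E\,K(w_U,w^0_U)\le2\rho$. By data processing, every $i$ with $w_i\ge1/k$ belongs to
$$H=\{i:\ E\log(1/w_U^0(i_U))\le(2\rho+1)k\}.$$
If $H$ is nonempty, take $i$ uniform on $H$. Shearer's inequality [20] says that the entropy of $i_U$, averaged over $U$, is at least half the entropy of $i$. Entropy is at most cross-entropy, so $\log|H|\le(4\rho+2)k$.

Round each $w_i$ down to a multiple $w_i'$ of $1/k$. The number of possible vectors $w'$ is at most $(|H|+1)^k\le\exp(7\rho k^3)\le e^r$. Also $\sum_i(w_i-w_i')^2\le1/k$. Use the sign of $\sum_i w_i'\chi_i$ on the first part of the space, and the evident decisions on the other two. By orthonormality this rule has excess at most $k^{-1/2}$.

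For the lower bound, let $w$ be concentrated at a uniformly random $i$. The number of coordinates of $i$ never displayed in the sample is stochastically at least binomial with parameters $D$ and $2^{-n}$. If $D\ge4^n$, it therefore exceeds $n$ with probability at least $1/2$. Each observation in the first part of the space gives one linear equation for $i$ modulo 2. On this event the posterior is thus uniform on an affine space of positive dimension. Then $\chi_i(x,s)$ is a fair sign for at least half of the points $(x,s)$. On the first part, $|h|$ has density $1/4$ with respect to $\lambda$. The mean excess is at least $\frac12\cdot\frac12\cdot\frac12\cdot\frac14=\frac1{32}$.

**Example 3. Convexity is needed.** On $[0,1]\times\{\pm1\}$ take all pairs of the two types
$$f,g=\tfrac12(1\pm ts)\qquad\text{and}\qquad f,g=1_A(x)\,(1\mp ts),$$
where $0<t\le1/2$ and $A$ is a Borel set of measure $1/2$. The densities are bounded, and one rule is optimal for all pairs of each type. By Pinsker's inequality, a ball containing both types has radius at least $n/8$. This exceeds $\log2$ for $n\ge6$, and then $\omega(n)=0$.

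Now take $t=1/(4\sqrt n)$, and let $A$ be a random union of $D$ out of $2D$ equal intervals. As $D\to\infty$, the joint law of the first coordinates of $Z$ and of the samples tends to the uniform law in total variation. The laws of the $2n$ sample signs under the two types are less than $1/2$ apart in total variation. The two types call for opposite decisions, and $\|h\|=t$ for each. Hence $R(n)\ge t/4=1/(16\sqrt n)$.

Within these limits, the results reduce question (ii) to a search for hard finite families. Given a convex class of finite capacity, look for finitely many pairs, all within divergence $r$ of a common pair in the class, of which no single rule $\varepsilon$-serves a fraction $e^{-r}$. If there is such a family, accuracy $\varepsilon$ is out of reach at these sample sizes, up to constant factors. If there is none, it can be attained, up to logarithmic factors.
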